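\documentclass[conference]{IEEEtran}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{Example}{Example}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Gb}{\bar G}

\begin{document}

\title{The Exact Request Complexity of Detecting \\ High-degree Entities in Large Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\boldmath
We determine how many API requests are needed to find the $k$ most popular entities in a network with $N$ users, $M$ entities and independent regularly varying in-degrees. Avrachenkov, Litvak, Ostroumova Prokhorenkova and Suyargulova gave a two-stage algorithm and the bound $O(N/a(M))$ for finding most of a top list of fixed length, where $a(M)$ is the order of the largest degree. We replace this bound by an asymptotic formula for recovering the whole list, in which both $k$ and the failure probability $\delta$ may vary with the network size. The optimal number of requests is of order $\min\{M,\,N\log(k/\delta)/a(M/(k+\log(1/\delta)))\}$, and we find its leading constant whenever $k/\delta\to\infty$. The upper bounds hold however the followers are arranged. The matching lower bounds hold for every adaptive algorithm, even if one request returns a complete list of followers. For directed graphs we also obtain the second-order term, which follows a Gumbel law. Finally, we compute the largest average fraction of a long top list that any algorithm can find with a given budget, and we show that it is attained by one of two explicit splits of the budget between the stages.
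\end{abstract}

\section{Introduction}\label{sec:introduction}

In this paper we study the smallest cost at which the most popular entities of a large online social network can be identified. Typical targets are the users with the most followers and the groups with the most members. An outside observer sees such a network only through its Application Programming Interface (API). Each request concerns a single node, and requests are strictly rationed, so their number is the natural measure of cost.

Avrachenkov, Litvak, Ostroumova Prokhorenkova and Suyargulova~\cite{ALOS} proposed a simple method for this task. It reads the lists of entities followed by some random users, and then asks for the degrees of the entities that occur most often in these lists. With a thousand requests it found more than 90\% of the top-100 Twitter accounts. Its authors explained this by a sublinear bound on the number of requests, derived from Extreme Value Theory (EVT).

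That bound leaves several questions open. It does not tell how the cost grows with the length of the list or with the required confidence. It also does not tell whether a cleverer strategy could be much cheaper, for instance one that interleaves the stages or explores the followers of the hubs it has found. We answer these questions. The two-stage method, properly tuned, turns out to be optimal among all algorithms, including the leading constant.

\section{Problem formulation and our contribution}\label{sec:problem}

We work in the model of~\cite{ALOS}. A set $V$ of $N$ users and a set $W$ of $M$ entities form a bipartite graph, in which an edge $(v,w)$ means that $v$ follows $w$. A directed graph, with loops allowed, is the case $V=W$. Let $D_w$, $w\in W$, be independent copies of a nonnegative integer random variable $D$ with
\begin{equation}\label{eq:regular}
\Gb(x):=\Prob(D>x)=L(x)x^{-1/\gamma},\qquad \gamma>0,
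\end{equation}
where $L$ is slowly varying. The in-degree of $w$ is $d_w=\min\{D_w,N\}$, and $F_1\ge\dots\ge F_M$ are the in-degrees in decreasing order. We put
\[
a(y)=\inf\{x:\Gb(x)\le 1/y\}.
\]
The function $a$ is regularly varying with index $\gamma$.

The degrees do not determine who follows whom. By a \emph{network} we mean any random graph with in-degrees as above. Its sets of followers may depend on each other in any way. In the \emph{uniform network} these sets are, given the degrees, independent uniformly random subsets of $V$ of the prescribed sizes.

There are two kinds of requests, each of unit cost. A \emph{scan} of $v\in V$ returns all entities that $v$ follows. A \emph{check} of $w\in W$ returns all followers of $w$. An algorithm may be randomized and adaptive, and it knows $\Gb$ and the IDs of all nodes. Our upper bounds use only the number $d_w$ from a check. Our lower bounds apply all the more to an API that returns only a degree or a part of a list.

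The main theorem of~\cite{ALOS} (Theorem~2 there) states that, for fixed $k,\varepsilon,\delta$, a fraction $1-\varepsilon$ of the top-$k$ entities is found with probability $1-\delta$ in $O(N/a(M))$ requests. Let $Q(k,\delta)$ be the least budget with which some algorithm finds \emph{all} top-$k$ entities with probability at least $1-\delta$ in every network. Our main result, Theorem~\ref{th:main}, shows under mild growth conditions that
\[
Q(k,\delta)\sim\min\left\{M,\ C(\alpha)\,\frac{N\log(k/\delta)}{a\bigl(M/(k+\log\frac1\delta)\bigr)}\right\}
\]
as $k/\delta\to\infty$. Here $\alpha=\lim k/(k+\log\frac1\delta)$, and $C(\alpha)$ is explicit, with $C(1)=1$ and $C(0)=\gamma^\gamma/(1+\gamma)^{1+\gamma}$. When $k/\delta$ is bounded, the same expression gives the order of $Q(k,\delta)$. Thus the theorem contains the bound of~\cite{ALOS} with $\varepsilon=0$, determines its dependence on $k$ and $\delta$, and shows that no algorithm does better. Three further results complete the picture.

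\begin{itemize}
\item For growing $k$ we find the optimal average fraction of identified top-$k$ nodes, and the optimal split of the budget (Theorem~\ref{th:fraction}).
\item For fixed $k$, an algorithm with $o(\min\{M,N/a(M)\})$ requests finds none of the top-$k$ nodes of the uniform network. With $cN/a(M)$ requests the optimal success probability has explicit bounds, which coincide outside a critical case (Theorem~\ref{th:fixed}).
\item For directed graphs we determine $Q(k,\delta)$ up to an error $o(N/a(N/k))$ (Theorem~\ref{th:gumbel}).
\end{itemize}

Section~\ref{sec:literature} reviews earlier work. Sections~\ref{sec:algorithm} and~\ref{sec:criteria} fix the algorithm and the metrics. Section~\ref{sec:analysis} develops the probabilistic tools. The theorems are stated and proved in Sections~\ref{sec:scaling} and~\ref{sec:complexity}, and Section~\ref{sec:conclusion} lists what remains open.

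\section{Related work}\label{sec:literature}

Local search for high-degree nodes was studied by Brautbar and Kearns~\cite{BK}, who proved upper and lower bounds for finding a node whose degree approximates the maximum. Random walks are used for this purpose in~\cite{ALST}. Stokes and Weber~\cite{SW} analyze the expected cost of hitting a target set by sampling whole neighborhoods. Eden et al.~\cite{EJPRS} approximate the entire degree distribution from a sublinear sample.

The scale $N/\Delta$ for detecting nodes of weight $\Delta$ is well known. Borgs et al.~\cite{BBCT} find the nodes with PageRank above $\Delta$, up to a constant-factor gap, in $\tilde O(N/\Delta)$ time. They prove an $\Omega(N/\Delta)$ lower bound on a specially constructed family of graphs. Our lower bounds concern the random model~\eqref{eq:regular} itself and include the constant.

Screening by a sample followed by exact evaluation also appears outside networks. H\"ubschle-Schneider, Sanders and M\"uller~\cite{HSM} use it to find the $k$ most frequent items exactly, and they bound the sample size for deterministic Zipf frequencies. The factor $\log(k/\delta)$ in our upper bound comes from a Chernoff and union bound argument of the same kind. Oettershagen~\cite{Oet} bounds the number of exact evaluations in terms of given confidence intervals. In our problem both kinds of requests draw on one budget.

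The time needed to see each of $k$ items twice is the subject of the double Dixie cup problem. Its Gumbel limit is due to Erd\H{o}s and R\'enyi~\cite{ER} for equal probabilities, and to Doumas and Papanicolaou~\cite{DP} for Zipf-type probabilities. The limit computed in Theorem~\ref{th:gumbel} is of this type. The new point there is that two sightings per entity are exactly what an optimal algorithm needs.

The closest work is~\cite{ALOS}, from which we take the model, the algorithm and the use of EVT. Its analysis relies on a normal approximation of the sample counts, which our proofs do not use. We know of no earlier lower bound for this model that applies to all adaptive algorithms.

\section{Algorithm description}\label{sec:algorithm}

Algorithm~\ref{algo1} is the algorithm of~\cite{ALOS}, except that users are sampled without replacement. It makes $n=n_1+n_2$ requests, and we always take $n_2\ge k$.

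\begin{algorithm}
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{$k$, number of scans $n_1$, number of checks $n_2$}
\Output{$k$ nodes of $W$}
\BlankLine
scan a uniformly random set of $n_1$ users\;
\ForEach{$w\in W$}{$S[w]\leftarrow$ number of scanned followers of $w$\;}
check $n_2$ nodes with the largest counts $S[w]$\;
\Return the $k$ checked nodes of largest degree\;
\caption{Two-stage algorithm}\label{algo1}
\end{algorithm}

We will use one property repeatedly. If at most $n_2$ nodes have count $s$ or more, then all of them are checked.

\section{Performance metrics}\label{sec:criteria}

A \emph{top-$k$ set} is any set of $k$ nodes with degrees $F_1,\dots,F_k$. Ties may be resolved in the algorithm's favor. The \emph{fraction} identified by an output list $\mathcal L$ of $k$ nodes is $\max_T|\mathcal L\cap T|/k$, where $T$ ranges over top-$k$ sets. Our first metric is the average fraction.

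The output is \emph{exact} if its fraction is $1$. Our second metric is the probability of an exact output, which defines $Q(k,\delta)$. Algorithm~\ref{algo1} knows the degrees of the nodes it returns, so an exact output is also correctly ordered. In the language of~\cite{ALOS}, the first-error index then exceeds $k$.

Write $H(x)=\{w:d_w>x\}$. If $|H(x)|\le k$, then every top-$k$ set contains $H(x)$. If $|H(x)|\ge k$, then every top-$k$ set is contained in $H(x)$.

\section{Performance predictions}\label{sec:analysis}

All limits are taken as $N,M\to\infty$. We write $(f)_s=f(f-1)\cdots(f-s+1)$, and $o_\Prob(1)$ denotes a quantity that tends to zero in probability.

\subsection{EVT estimates}

We need three classical facts~\cite{BGT,dHF}. First, for $x>0$,
\begin{equation}\label{eq:rv}
y\,\Gb(xa(y))\to x^{-1/\gamma},\qquad y\to\infty .
\end{equation}
Second, by Karamata's theorem, for fixed $s>1/\gamma$,
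\begin{equation}\label{eq:karamata}
\E\min\{1,(D/x)^s\}=O(\Gb(x)),\qquad x\to\infty .
\end{equation}
Third, if $a(M)=o(N)$ and $j$ is fixed, then
\begin{equation}\label{eq:evt}
(F_1,\dots,F_j)/a(M)\stackrel{d}{\to}(\Gamma_1^{-\gamma},\dots,\Gamma_j^{-\gamma}),
\end{equation}
where $\Gamma_1<\Gamma_2<\cdots$ are the points of a unit-rate Poisson process on $(0,\infty)$.

A small failure probability requires control of the rare networks in which $F_k$ is unusually small. For $\alpha\in[0,1]$ and $h\ge\alpha$ let
\begin{equation}\label{eq:J}
J(h)=h-\alpha-\alpha\log(h/\alpha),
\end{equation}
with $J(h)=h$ if $\alpha=0$. This function increases continuously from $0$ to $\infty$.

\begin{prop}\label{prop:ld}
Let $K\to\infty$, $K=o(M)$, $k/K\to\alpha$ and $b=a(M/K)=o(N)$. Then, for fixed $h>\alpha$,
\[
\Prob(F_k\le h^{-\gamma}b)=e^{-(J(h)+o(1))K}.
\]
\end{prop}

\begin{proof}
The event means that $|H(h^{-\gamma}b)|\le k-1$. By~\eqref{eq:rv}, this binomial variable has mean $(h+o(1))K>k$. Hence the probability is within a factor $k$ of the point probability at $k-1$. By Stirling's formula and $K=o(M)$, the logarithm of the latter is
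\[
(k-1)\log\frac{ehK}{k-1}-hK+o(K)=-(J(h)+o(1))K,
\]
where the first term is read as $0$ if $k=1$.
\end{proof}

\subsection{Poisson estimates}

Let $d=\min\{D,N\}$. Given $d$, let $\xi$ be a uniformly random binary word of length $N$ with $d$ ones, and let $S(m)$ be the number of ones among its first $m$ letters. In every network, the pair $(d_w,S[w])$ in Algorithm~\ref{algo1} has the law of $(d,S(n_1))$.

Write $\Prob_f$ for probability given $d=f$. Then
\[
\Prob_f(S(m)=s)=\binom ms\frac{(f)_s\,(N-f)_{m-s}}{(N)_m}.
\]
For fixed $s$, $m\to\infty$ and $m+f=o(N)$, this gives, uniformly in $f$,
\begin{equation}\label{eq:poisson}
\Prob_f(S(m)=s)=(1+o(1))\frac{(f)_s}{s!}\Bigl(\frac mN\Bigr)^s e^{-(1+\epsilon)mf/N}
\end{equation}
with $\epsilon=O((m+f)/N)$. For $s\ge1$ and $0<\theta<1$ we also have
\begin{align}
\Prob_f(S(m)\ge s)&\le\frac{(f)_s}{s!}\Bigl(\frac mN\Bigr)^s\le\Bigl(\frac{emf}{sN}\Bigr)^s,\label{eq:uppertail}\\
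\Prob_f(S(m)\le s)&\le\theta^{-s}e^{-(1-\theta)mf/N}.\label{eq:lowertail}
\end{align}
The first is a union bound. The second is Markov's inequality for $\theta^{S(m)}$, together with Hoeffding's theorem~\cite{Hoe} that the mean of a convex function of a sample sum is no larger without replacement than with replacement. Relations \eqref{eq:poisson}--\eqref{eq:lowertail} also hold for $\Bin(f,m/N)$ in place of $S(m)$.

The counts of different nodes may be strongly dependent. For exact recovery this can only help.

\begin{prop}\label{prop:harris}
Fix any graph, any $T\subset W$ and $s\ge1$, and let $p=(n_1-n_1^{2/3})/N$. Then $S[w]\ge s$ for all $w\in T$ with probability at least
\[
\prod_{w\in T}\Prob(\Bin(d_w,p)\ge s)-n_1^{-1/3}.
\]
\end{prop}

\begin{proof}
Select each user independently with probability $p$. The events that $w$ has at least $s$ selected followers are increasing. By Harris' inequality~\cite{Har}, their intersection has probability at least the product of their probabilities. By Chebyshev's inequality, more than $n_1$ users are selected with probability at most $n_1^{-1/3}$. Otherwise, adding random users extends the selection to a uniform set of $n_1$ users.
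\end{proof}

Next we ask how often a node must be seen before we can afford to check it. Consider a degree scale $b$, put $\nu=N/b$, and suppose that
\begin{equation}\label{eq:scale}
b\to\infty,\quad \nu\to\infty,\quad M\Gb(b)=o(\nu),\quad \nu=o(M).
\end{equation}
Passing to a subsequence if necessary, we assume that the limits
\[
\kappa_s=\lim\frac M\nu\,\E\min\{1,(d)_s/b^s\}\in[0,\infty]
\]
exist for $s=0,1,\dots$. We have $\kappa_0=\infty$, and $\kappa_s=0$ for $s>1/\gamma$ by~\eqref{eq:karamata}. Let $r\ge1$ be the least $s$ with $\kappa_s<\infty$, and put $\kappa=\kappa_r$. We call the case $\kappa>0$ \emph{critical}.

\begin{prop}\label{prop:counts}
Assume~\eqref{eq:scale} and let $m\sim t\nu$ with $t>0$. Then
\begin{align*}
(M/\nu)\,\Prob(S(m)=s)&\to\infty\qquad\text{for }s<r,\\
(M/\nu)\,\Prob(S(m)=r)&\to\kappa t^r/r!,\\
(M/\nu)\,\Prob(S(m)>r)&\to0 .
\end{align*}
\end{prop}

\begin{proof}
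Fix $\eta\in(0,1)$. Degrees above $\eta b$ contribute $O(M\Gb(b)/\nu)=o(1)$ to each of these quantities, and to the one defining $\kappa_s$. For $f\le\eta b$, \eqref{eq:poisson} shows that $\Prob_f(S(m)=s)$ equals $(t^s/s!)(f)_s/b^s$ times a factor between $e^{-t\eta}-o(1)$ and $1+o(1)$. Also, by~\eqref{eq:uppertail},
\[
\Prob_f(S(m)>r)\le(t^{r+1}+o(1))\,\eta\,(f)_r/b^r.
\]
Average over $f$ and let $\eta\to0$.
\end{proof}

\begin{Example}\label{ex:r}
For a directed graph with $\gamma<1$ we have $r=1$ and $\kappa=\lim\E\min\{b,d\}=\mu$, where $\mu=\E D$. So directed graphs are critical.

Now let $\Gb(x)\sim Ax^{-1/\gamma}$, $M\sim N^\beta$ with $1/(1+\gamma)<\beta<1/\gamma$, and $b=M^{\gamma+o(1)}$. For $s<1/\gamma$ the quantity defining $\kappa_s$ is $N^{\beta-1-(s-1)\beta\gamma+o(1)}$. Unless $s_*=1+(\beta-1)/(\beta\gamma)$ is an integer, we get $r=\lceil s_*\rceil$ and $\kappa=0$.
\end{Example}

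\subsection{Arbitrary algorithms}

All our lower bounds rest on the following form of the principle of deferred decisions. It says that in the uniform network an adaptive choice of users to scan brings no advantage. We may assume that no request is repeated. The \emph{history} of an algorithm is its list of requests and answers.

\begin{prop}\label{prop:posterior}
For any deterministic algorithm on the uniform network there are words $\xi_w$, $w\in W$, with partial sums $S_w(\cdot)$, that have the following properties.
\begin{enumerate}
\item The pairs $(d_w,\xi_w)$ are independent copies of $(d,\xi)$.
\item A complete history with $m$ scans determines all $S_w(m)$. Given this history, the degrees of the unchecked nodes are independent, and $d_w$ has the law of $d$ conditioned on $S(m)=S_w(m)$.
\end{enumerate}
\end{prop}

\begin{proof}
For each $w$, order $V$ as follows. First come the users scanned before $w$ is checked (all scanned users if it is never checked), in the order of scanning. Then come the others, by ID. Let $\xi_w$ mark the followers of $w$ in this order.

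The run can be replayed from the words. In the $i$-th scan, the entry of an unchecked $w$ is the $i$-th letter of $\xi_w$, and the entries of the checked nodes are already known. When $w$ is checked, its ordering of $V$ is known, so $\xi_w$ gives its followers. Hence the map from graphs to arrays of words is injective, and therefore bijective. It preserves degrees. A graph has probability $\prod_w\Prob(d=d_w)/\binom N{d_w}$, which is also the probability of its array under the product law. This proves the first property.

The replay also shows that a history with $m$ scans is an event of the following form: the words of the checked nodes, and the first $m$ letters of all other words, take given values. Conditioning on it preserves independence. Finally, the likelihood of a prefix given $d$ depends only on its length and its number of ones.
\end{proof}

In lower bounds we fix the random bits of the algorithm and then \emph{complete} it in two steps. First it checks all nodes of its output, which costs at most $k$ further checks. Then it makes extra scans until their total reaches a number that we specify. The output is unchanged, and every unchecked node lies outside it.

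Let $Z_s(m)=|\{w:S_w(m)=s\}|$. This is a binomial variable, whatever the algorithm does. Suppose that the completed algorithm makes exactly $m$ scans and at most $\ell$ checks, and let $q=\Prob(d>x\mid S(m)=s)$. The expected number of nodes of $H(x)$ with $S_w(m)=s$ is $q\,\E Z_s(m)$. By Proposition~\ref{prop:posterior}, at least $q(\E Z_s(m)-\ell)$ of them are unchecked on average. Therefore
\begin{multline}\label{eq:checked}
\E\,|\{\text{checked }w\in H(x):S_w(m)=s\}|\\
\le\ell\,\Prob(d>x\mid S(m)=s).
\end{multline}

\section{Optimal scaling for algorithm parameters}\label{sec:scaling}

We now maximize the average fraction over all algorithms, and hence also over all splits $n=n_1+n_2$. Let $X$ be a Pareto variable with $\Prob(X>x)=x^{-1/\gamma}$, $x\ge1$. Given $X$, let $Y_t$ be Poisson with mean $tX$.

\begin{theorem}\label{th:fraction}
Let $k\to\infty$, $b=a(M/k)$ and $\nu=N/b$, and assume $k=o(\nu)$ and $\nu=o(M)$. Let $n\sim c\nu$ with $c>0$. Define $t_0>0$ by $t_0+\kappa t_0^r/r!=c$, and put
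\begin{equation}\label{eq:rho}
\rho(c)=\max\{\Prob(Y_{t_0}\ge r),\ \Prob(Y_c\ge r+1)\}.
\end{equation}
In the uniform network, the largest average fraction achievable with $n$ requests tends to $\rho(c)$. Algorithm~\ref{algo1} attains the first term of~\eqref{eq:rho} with some $n_1\sim t_0\nu$, and the second with some $n_2=o(n)$. It achieves at least the second term in every network, and also the first if $\kappa=0$.
\end{theorem}

\begin{proof}
By~\eqref{eq:rv}, $M\Gb(b)\sim k$. Thus \eqref{eq:scale} holds, and $|H(b)|/k\to1$ in $L^1$. Given $d>b$, the ratio $d/b$ converges in law to $X$. By~\eqref{eq:poisson}, for $m\sim t\nu$,
\begin{equation}\label{eq:hubs}
(M/k)\,\Prob(d>b,\ S(m)=s)\to\Prob(Y_t=s).
\end{equation}
For every top-$k$ set, its symmetric difference with $H(b)$ has size $\bigl||H(b)|-k\bigr|$, whose mean is $o(k)$. So it suffices to count the checked nodes of $H(b)$.

\emph{Achievability.} Take $n_1\sim t\nu$ with $0<t<c$, and $n_2=n-n_1$. By Proposition~\ref{prop:counts} and Markov's inequality, only $o_\Prob(1)\nu$ nodes have count above $r$, in any network. They are all checked with probability $1-o(1)$. By~\eqref{eq:hubs}, the average fraction is at least $\Prob(Y_t\ge r+1)-o(1)$.

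The number of nodes with count $r$ is $(\kappa t^r/r!+o_\Prob(1))\nu$. This holds in the uniform network because the number is binomial, and in any network if $\kappa=0$ by Markov's inequality. For $t<t_0$ we have $\kappa t^r/r!<c-t$, so these nodes are checked too. The average fraction is then at least $\Prob(Y_t\ge r)-o(1)$. Now let $t\uparrow c$ or $t\uparrow t_0$ sufficiently slowly.

\emph{A one-dimensional maximization.} For $0<t\le c$ let
\[
\Phi_c(t)=\Prob(Y_t>r)+\min\Bigl\{1,\frac{r!\,(c-t)}{\kappa t^r}\Bigr\}\Prob(Y_t=r),
\]
where the minimum is $1$ if $\kappa=0$. We claim that $\Phi_c\le\rho(c)$. For $t\le t_0$ we have $\Phi_c(t)=\Prob(Y_t\ge r)$, which increases in $t$. This settles the case $\kappa=0$.

Let $\kappa>0$ and $t_0\le t\le c$, and put $e_s(t)=\E[X^se^{-tX}]$. Then $\Phi_c(t)=\Prob(Y_t>r)+(c-t)e_r(t)/\kappa$, and differentiation gives
\begin{equation}\label{eq:derivative}
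\frac{\kappa\,\Phi_c'(t)}{t\,e_{r+1}(t)}=\frac{\kappa t^{r-1}}{r!}+1-\frac ct-\frac{e_r(t)}{t\,e_{r+1}(t)}.
\end{equation}
Substituting $y=tX$, we find
\[
\frac{t\,e_{r+1}(t)}{e_r(t)}=\frac{\int_t^\infty y\cdot y^{r-1-1/\gamma}e^{-y}\,dy}{\int_t^\infty y^{r-1-1/\gamma}e^{-y}\,dy}.
\]
This is the mean of a fixed measure restricted to $(t,\infty)$, so it increases in $t$. Hence the right side of~\eqref{eq:derivative} increases, and $\Phi_c'$ can change sign only from minus to plus. The maximum on $[t_0,c]$ is therefore at an endpoint. The values at the endpoints are the two terms of~\eqref{eq:rho}.

\emph{Optimality.} Take any algorithm and an integer $I\ge1$. Put $n'=n+k\sim c\nu$ and
\[
m_j=\lceil jn'/I\rceil,\qquad t_j=jc/I,\qquad c'=c+c/I.
\]
Complete the algorithm by raising its number of scans to the nearest $m_j$ with $1\le j\le I$. The index $j$ is random. At least $m_{j-1}$ scans were made before this, so the number of checks is at most
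\[
\ell_j=n'-m_{j-1}=(c'-t_j+o(1))\nu.
\]
By Proposition~\ref{prop:posterior}, the conditional mean of the number of unchecked nodes of $H(b)$, given the history, is at least
\[
\sum_{s\le r}\frac{(Z_s(m_j)-\ell_j)^+}{M\,\Prob(S(m_j)=s)}\;M\,\Prob(d>b,\ S(m_j)=s).
\]
If $\kappa=0$, drop the term $s=r$. By Proposition~\ref{prop:counts}, each remaining $Z_s(m_j)$ has a mean that tends to infinity. So it equals its mean times $1+o_\Prob(1)$, simultaneously for the finitely many possible $j$. The ratio in the sum is then $1-o_\Prob(1)$ for $s<r$, and it is
\[
\bigl(1-r!\,(c'-t_j)/(\kappa t_j^r)\bigr)^++o_\Prob(1)
\]
for $s=r$. By~\eqref{eq:hubs} and the claim, the sum is at least
\[
k\bigl(1-\Phi_{c'}(t_j)-o_\Prob(1)\bigr)\ge k\bigl(1-\rho(c')-o_\Prob(1)\bigr).
\]
The sum is nonnegative, so on taking expectations we see that the average fraction is at most $\rho(c')+o(1)$. Let $I\to\infty$ and use the continuity of $\rho$.
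\end{proof}

\begin{Example}\label{ex:directed}
For a directed graph with $\gamma<1$, the theorem applies whenever $k\to\infty$ and $k=o(N)$. It gives
\[
\rho(c)=1-\min\bigl\{\E e^{-cX/(1+\mu)},\ \E[(1+cX)e^{-cX}]\bigr\}.
\]
For small $c$ it is optimal to check every node that has been seen, which takes $n_2\sim n\mu/(1+\mu)$. In this range no split with $n_2=o(n)$ is optimal, because by~\eqref{eq:checked} it yields at most $\Prob(Y_c\ge2)=o(c)$. This includes the split $n_2\sim(3\gamma k^\gamma n)^{1/(\gamma+1)}$ obtained in~\cite{ALOS} from a normal approximation.

For large $c$ it is optimal to check only the nodes seen at least twice, and $1-\rho(c)\sim e^{-c}/\gamma$. An average fraction $1-\varepsilon$ therefore requires $c=\log(1/(\gamma\varepsilon))+o(1)$ as $\varepsilon\to0$.
\end{Example}

\section{Exact complexity}\label{sec:complexity}

We begin with lists of fixed length, the setting of~\cite{ALOS}. For $s\ge1$ let
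\[
\psi_s(c)=\E\prod_{j=1}^k\Prob\bigl(\Poi(c\,\Gamma_j^{-\gamma})\ge s\mid\Gamma_j\bigr).
\]
This function increases continuously from $0$ to $1$.

\begin{theorem}\label{th:fixed}
Let $k$ be fixed, $b=a(M)=o(N)$ and $\nu=N/b$.

(a) If $n=o(\min\{M,\nu\})$, then in the uniform network the output of any algorithm contains no top-$k$ node with probability $1-o(1)$.

(b) Let $\nu=o(M)$ and $n\sim c\nu$ with $c>0$. In the uniform network any algorithm is exact with probability at most $\psi_r(c)+o(1)$. In every network Algorithm~\ref{algo1}, with some $n_2=o(n)$, is exact with probability at least $\psi_{r+1}(c)-o(1)$, and at least $\psi_r(c)-o(1)$ if $\kappa=0$.
\end{theorem}

\begin{proof}
Complete the algorithm to $m=n+k$ scans. It makes at most $m$ checks. By~\eqref{eq:evt}, the top-$k$ set $T$ is unique with probability $1-o(1)$, and $\limsup\Prob(T\not\subset H(\eta b))\to0$ as $\eta\to0$. For fixed $\eta$, by \eqref{eq:checked} and~\eqref{eq:rv}, the expected number of checked nodes of $H(\eta b)$ with $S_w(m)=s$ is
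\begin{equation}\label{eq:blind}
O\Bigl(\frac{m}{M\,\Prob(S(m)=s)}\Bigr).
\end{equation}

(a) Here $\Prob(S(m)=0)\to1$, so \eqref{eq:blind} tends to zero for $s=0$. Given the degrees, some node of $T$ has $S_w(m)>0$ with probability at most $kmF_1/N=o_\Prob(1)$. Hence no node of $T$ is checked, with probability $1-o(1)$.

(b) Now \eqref{eq:scale} holds, and by Proposition~\ref{prop:counts} the bound~\eqref{eq:blind} tends to zero for all $s<r$. Up to an event of probability $o(1)$, an exact output therefore requires $S_w(m)\ge r$ for all $w\in T$. These counts are independent given the degrees. By \eqref{eq:evt} and~\eqref{eq:poisson}, the probability of this event tends to $\psi_r(c)$.

For Algorithm~\ref{algo1} let $s=r+1$, or $s=r$ if $\kappa=0$. The expected number of nodes with count at least $s$ is at most $M\Prob(S(n)\ge s)=o(\nu)$. Choose $n_2=o(\nu)$ of larger order than this bound. Then all these nodes are checked with probability $1-o(1)$. By Proposition~\ref{prop:harris} and~\eqref{eq:evt}, they include a top-$k$ set with probability at least $\psi_s(c)-o(1)$.
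\end{proof}

We come to the main result. From now on $k\ge1$ and $\delta\in(0,1/2]$ may depend on $N$ and $M$. Put
\begin{gather*}
\Lambda=\log(k/\delta),\qquad K=k+\log(1/\delta),\\
b=a(M/K),\qquad R=N\Lambda/b .
\end{gather*}
With $J$ as in~\eqref{eq:J}, define $C(1)=1$ and
\begin{equation}\label{eq:C}
C(\alpha)=\sup_{h>\alpha}\,h^\gamma\Bigl(1-\frac{J(h)}{1-\alpha}\Bigr),\qquad 0\le\alpha<1 .
\end{equation}
This constant is positive and finite. It balances two ways to fail: the $k$-th degree may be unusually small, or the sample may miss a node of that degree.

\begin{theorem}\label{th:main}
Assume that $K=o(M)$, $b=o(N)$, $\Lambda=o(b)$ and $k=o(R)$. Then
\[
Q(k,\delta)=\Theta(\min\{M,R\}).
\]
If moreover $k/\delta\to\infty$ and $k/K\to\alpha$, then
\begin{equation}\label{eq:main}
Q(k,\delta)\sim\min\{M,\ C(\alpha)R\}.
\end{equation}
In that case, for any $c>C(\alpha)$, Algorithm~\ref{algo1} with $n_1=\lceil cR\rceil$ and some $n_2=O(K)$ is exact with probability $1-o(\delta)$ in every network. The lower bounds hold already in the uniform network.
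\end{theorem}

\begin{proof}
We first treat the case $k/\delta\to\infty$, $k/K\to\alpha$. Then $\Lambda,K\to\infty$, $K=o(R)$ and $R=o(N)$. We have
\[
\delta=e^{-(1-\alpha+o(1))K},\qquad e^{-K}\le\delta,\qquad K\le e^\Lambda .
\]
If $\alpha<1$, then also $\Lambda\sim(1-\alpha)K$. If $\alpha=1$, then $e^{-\Omega(K)}=o(\delta)$.

\emph{Step 1: few nodes have large counts.} Checking all nodes shows that $Q\le M$. Fix $c>C(\alpha)$ and take $n_1=\lceil cR\rceil\le2cR$. Let $s=\lceil\eta\Lambda\rceil$, where $\eta\in(0,1)$ is a small constant chosen in Step~2. Define $\sigma>0$ by $2ec\sigma/\eta=e^{-3/\eta}$. For $f\le\sigma b$ and large $N$, \eqref{eq:uppertail} gives
\[
\Prob_f(S(n_1)\ge s)\le\Bigl(\frac{2ecf}{\eta b}\Bigr)^s\le e^{-3\Lambda}\Bigl(\frac f{\sigma b}\Bigr)^{1+1/\gamma}.
\]
By \eqref{eq:karamata} and~\eqref{eq:rv}, the expected number of nodes outside $H(\sigma b)$ with count at least $s$ is $O(Ke^{-3\Lambda})=o(\delta)$. Next, $|H(\sigma b)|$ is binomial with mean $O(K)$. For a large constant $B$ it exceeds $BK$ with probability at most $e^{-2K}=o(\delta)$. So with $n_2=\lceil BK\rceil$, all nodes with count at least $s$ are checked with probability $1-o(\delta)$.

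\emph{Step 2: the top nodes have large counts.} Fix a graph with $F_k>h^{-\gamma}b$ and a top-$k$ set in it. Apply \eqref{eq:lowertail} with $\theta=\eta$ and take a union bound. Some member of the set has count below $s$ with probability at most
\begin{equation}\label{eq:miss}
k\exp\bigl\{-\Lambda\bigl[(1-\eta)ch^{-\gamma}-\eta\log(1/\eta)\bigr]\bigr\}.
\end{equation}

Let $\alpha=1$. Choose $h>1$ with $ch^{-\gamma}>1$, and then $\eta$ so small that the bracket exceeds $1$. Then \eqref{eq:miss} is $o(\delta)$. By Proposition~\ref{prop:ld}, $\Prob(F_k\le h^{-\gamma}b)=o(\delta)$ as well.

Let $\alpha<1$. Define $h_*$ by $J(h_*)=2$, and put $3\zeta=(1-\alpha)(c-C(\alpha))h_*^{-\gamma}$. By~\eqref{eq:C}, for $\alpha<h\le h_*$,
\begin{equation}\label{eq:gap}
J(h)+(1-\alpha)ch^{-\gamma}\ge1-\alpha+3\zeta .
\end{equation}
Choose a finite grid $\alpha=h_0<h_1<\dots<h_I=h_*$ with $J(h_i)-J(h_{i-1})\le\zeta$. For $1\le i\le I$ consider the event
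\[
h_i^{-\gamma}b<F_k\le h_{i-1}^{-\gamma}b,
\]
with no upper limit when $i=1$. By Proposition~\ref{prop:ld}, or trivially if $i=1$, its probability is at most $e^{-(J(h_i)-\zeta-o(1))K}$. If $\eta$ is small enough, then for every $i$ the bound~\eqref{eq:miss} at $h=h_i$ is at most
\[
\exp\bigl\{-\bigl((1-\alpha)ch_i^{-\gamma}-\zeta-o(1)\bigr)K\bigr\}.
\]
By~\eqref{eq:gap}, the product of the two bounds is at most $e^{-(1-\alpha+\zeta-o(1))K}=o(\delta)$. The remaining event $F_k\le h_*^{-\gamma}b$ has probability $e^{-(2+o(1))K}=o(\delta)$.

Steps 1 and 2 show that Algorithm~\ref{algo1} is exact with probability $1-o(\delta)$. Since $n_2=o(R)$, the upper bound in~\eqref{eq:main} follows.

\emph{Step 3: what any algorithm leaves unseen.} Fix $0<c<C(\alpha)$ and $\eta\in(0,1/3)$. Consider an algorithm on the uniform network with
\[
n\le\min\{cR,\ (1-3\eta)M\}.
\]
Complete it to $m=\lceil cR\rceil$ scans. It makes at most $(1-2\eta)M$ checks. Since $m=o(N)$, we have $\Prob(S(m)=0)\to1$. Hence the event $\mathcal E=\{Z_0(m)\ge(1-\eta)M\}$ has probability $1-e^{-\Omega(M)}$, and it is determined by the history. On $\mathcal E$ there are at least $\lceil\eta M\rceil$ unchecked nodes with $S_w(m)=0$. Let $U$ consist of the first $\lceil\eta M\rceil$ of them by ID.

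Fix $h>0$, and write $x=h^{-\gamma}b$ and $H=H(x)$. Given the history, the nodes of $U$ belong to $H$ independently, with probability $q=\Prob(d>x\mid S(m)=0)$. We claim that
\begin{equation}\label{eq:q}
Mq=K\exp\{-(ch^{-\gamma}+o(1))\Lambda\}.
\end{equation}
Indeed, $mx/N\sim ch^{-\gamma}\Lambda$ and $M\Gb(x)\sim hK$. The upper bound follows from $\Prob_f(S(m)=0)\le e^{-mf/N}$. For the lower bound, keep only the degrees in $(x,(1+\theta)x]$, which have probability $\Omega(K/M)$ for fixed $\theta>0$. Then use \eqref{eq:poisson} and let $\theta\to0$.

The algorithm fails whenever $|H|\le k$ and $H\cap U\ne\emptyset$.

\emph{Step 4: the failure probability exceeds $\delta$.} Let $\alpha=1$. Choose $h<1$ with $ch^{-\gamma}<1$. Then $\E|H|\sim hk$, so $\Prob(|H|>k)=e^{-\Omega(K)}=o(\delta)$. By~\eqref{eq:q}, $Mq/\delta\to\infty$. For large $N$ the failure probability is thus at least
\[
1-e^{-\eta Mq}-o(\delta)\ge1-e^{-4\delta}-o(\delta)>\delta,
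\]
because $1-e^{-4\delta}\ge1.7\,\delta$ for $\delta\le1/2$.

Let $\alpha<1$. By~\eqref{eq:C} we can choose $h>\alpha$ with
\begin{equation}\label{eq:choice}
J(h)+(1-\alpha)ch^{-\gamma}<1-\alpha .
\end{equation}
The algorithm fails if $|H\setminus U|\le k-1$ and $|H\cap U|=1$. Given a history in $\mathcal E$, these two events are independent by Proposition~\ref{prop:posterior}. The first contains the event $F_k\le x$. The second has probability $|U|q(1-q)^{|U|-1}\sim\eta Mq$, since now $Mq\to0$ by~\eqref{eq:q}. So the failure probability is at least
\[
\bigl(\Prob(F_k\le x)-e^{-\Omega(M)}\bigr)(1-o(1))\,\eta Mq .
\]
By Proposition~\ref{prop:ld}, \eqref{eq:q} and $K=o(M)$, this equals
\[
\exp\bigl\{-\bigl(J(h)+(1-\alpha)ch^{-\gamma}+o(1)\bigr)K\bigr\},
\]
which exceeds $\delta$ by~\eqref{eq:choice}. Letting $c\uparrow C(\alpha)$ and $\eta\to0$ completes the proof of~\eqref{eq:main}.

\emph{Step 5: the order in general.} Suppose that $Q/\min\{M,R\}$ tends to $0$ or $\infty$ along a subsequence. By~\eqref{eq:main}, $k/\delta$ is bounded along it. So we may assume that $k$ is constant and $\delta$ is bounded away from zero, and then $R=\Theta(N/a(M))$. The limit $0$ contradicts Theorem~\ref{th:fixed}(a). Since $Q\le M$, the limit $\infty$ forces $R=o(M)$. It then contradicts Theorem~\ref{th:fixed}(b) with a large $c$.
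\end{proof}

\begin{Example}
Take a directed graph with $\Gb(x)\sim Ax^{-1/\gamma}$, $\gamma<1$. The growth conditions hold if $k\le N^\beta$ for some $\beta<1$ and $\log(1/\delta)=O(\log N)$. For fixed $\delta$ and $k\to\infty$,
\[
Q(k,\delta)\sim A^{-\gamma}N^{1-\gamma}k^\gamma\log k .
\]
For fixed $k$ and $\delta\to0$,
\[
Q(k,\delta)\sim\frac{\gamma^\gamma A^{-\gamma}}{(1+\gamma)^{1+\gamma}}\,N^{1-\gamma}\Bigl(\log\frac1\delta\Bigr)^{1+\gamma}.
\]
\end{Example}

Under a slightly stronger tail assumption we can find the next term.

\begin{theorem}\label{th:gumbel}
Let $M=N$, $\gamma<1$ and $\Gb(x)=Ax^{-1/\gamma}(1+o(1/\log x))$. Let $k\to\infty$ with $k\le N^\beta$ for some $\beta<1$, and put $\nu=N/a(N/k)$. Suppose that $n=\nu(\log k+y+o(1))$ for a fixed real $y$. Then in every network Algorithm~\ref{algo1}, with some $n_2=o(\nu)$, is exact with probability at least $\exp(-e^{-y}/\gamma)-o(1)$. In the uniform network any algorithm is exact with probability at most $\exp(-e^{-y}/\gamma)+o(1)$. Consequently, for fixed $\delta$,
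\[
Q(k,\delta)=\nu\Bigl(\log k-\log\Bigl(\gamma\log\frac1{1-\delta}\Bigr)+o(1)\Bigr).
\]
\end{theorem}

\begin{proof}
Put $\lambda=\log k$, $b=a(N/k)$ and $x_z=b(1+z/\lambda)$. Both $b$ and $\nu$ exceed a positive power of $N$, and $k=o(\nu)$. Since $\lambda=O(\log b)$, the tail assumption gives, for fixed real $u$ and uniformly in $z\ge u$,
\begin{equation}\label{eq:local}
N\Gb(x_z)=k(1+z/\lambda)^{-1/\gamma}(1+o(1/\lambda)).
\end{equation}
The standard deviation of $|H(x_u)|$ is $O(\sqrt k)=o(k/\lambda)$. So with probability $1-o(1)$ we have $|H(x_u)|\ge k$ if $u<0$, and $|H(x_u)|\le k$ if $u>0$.

We claim that, for $m=\nu(\lambda+y+o(1))$,
\begin{equation}\label{eq:hard}
\begin{aligned}
N\,\Prob(d>x_u,\ S(m)=1)&\to e^{-y-u}/\gamma,\\
N\,\Prob(d>x_u,\ S(m)=0)&\to0,
\end{aligned}
\end{equation}
and that the same holds with $\Bin(d,m/N)$ in place of $S(m)$. The truncation of degrees can be ignored because $N\Gb(N-1)\to0$. By~\eqref{eq:local}, the measure that gives mass $(\lambda N/k)\Prob(x_z<D\le x_{z'})$ to $(z,z']$ converges on bounded intervals to $dz/\gamma$. Its masses on the unit intervals in $[u,\infty)$ are uniformly bounded. For $f=x_z$ with $z$ bounded, \eqref{eq:poisson} gives, uniformly,
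\[
\Prob_f(S(m)=1)\sim(\lambda/k)e^{-y-z},
\]
and $\Prob_f(S(m)=0)=O(1/k)$. For $z\ge0$ we have $g:=mf/N\ge\lambda+y-1+z/2$. Then \eqref{eq:lowertail} with $\theta=1/g$ gives
\[
\Prob_f(S(m)\le1)\le ge^{1-g}=O\bigl((\lambda/k)(1+z)e^{-z/2}\bigr).
\]
This bound controls large $z$, and integration over $z>u$ proves~\eqref{eq:hard}.

\emph{Achievability.} Fix $1<\tau<\min\{2,1/\gamma\}$. By~\eqref{eq:uppertail}, the expected number of nodes with count at least $2$ is at most
\[
N\,\E\min\{1,(nd/N)^2\}\le N(n/N)^\tau\,\E D^\tau=O(\nu\lambda^\tau b^{1-\tau}),
\]
which is $o(\nu)$. So some $n_2=o(\nu)$ suffices to check all of them with probability $1-o(1)$. With $n_1=n-n_2$, the number $p$ of Proposition~\ref{prop:harris} satisfies $Np=\nu(\lambda+y+o(1))$. Apply that proposition to $T=H(x_u)$ with $u<0$, and average over the independent degrees. All nodes of $T$ have count at least $2$ with probability at least
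\[
\bigl(1-\Prob(d>x_u,\ \Bin(d,p)\le1)\bigr)^N-o(1).
\]
By~\eqref{eq:hard} this tends to $\exp(-e^{-y-u}/\gamma)$. Let $u\uparrow0$.

\emph{Optimality.} Fix $u>0$ and $0<\eta<\min\{1,\mu\}$, and put $m=n+k$. Up to an event of probability $o(1)$, an exact output requires that all of $H(x_u)$ be checked. We complete the algorithm in one of two ways, depending on its number of checks, including those of the output.

If there are at most $\eta m$ checks, we raise the number of scans to $m$. By dominated convergence,
\[
\E Z_1(m)=m\,\E\Bigl[d\,\frac{(N-d)_{m-1}}{(N-1)_{m-1}}\Bigr]\sim\mu m .
\]
So at least $(\mu-\eta-o_\Prob(1))m$ nodes with $S_w(m)=1$ are unchecked. By Proposition~\ref{prop:posterior} and~\eqref{eq:hard}, each lies in $H(x_u)$ independently with probability $(1+o(1))e^{-y-u}/(\gamma\mu m)$. Given the history, none of them does with probability at most
\[
\exp\{-(1-\eta/\mu)e^{-y-u}/\gamma\}+o_\Prob(1).
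\]

If there are more than $\eta m$ checks, there are at most $m'=\lfloor(1-\eta)m\rfloor$ scans, and we raise their number to $m'$. With probability $1-o(1)$ we have $Z_0(m')-m\ge N/2$, so at least $N/2$ nodes with $S_w(m')=0$ are unchecked. By \eqref{eq:local} and~\eqref{eq:poisson}, applied to the degrees in $(x_u,x_{u+1}]$, each lies in $H(x_u)$ independently with probability $\Omega(k^\eta/(\lambda N))$. Since $k^\eta/\lambda\to\infty$, the conditional probability that none of them does is $o(1)$.

Take expectations over the history and let $u,\eta\downarrow0$. The formula for $Q(k,\delta)$ follows by solving $\exp(-e^{-y}/\gamma)=1-\delta$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We determined the number of API requests needed to recover the top-$k$ entities of a network with regularly varying in-degrees. The two-stage algorithm of~\cite{ALOS} achieves the optimal order for any arrangement of the followers, and the optimal constant as soon as $k/\delta\to\infty$. In the uniform network, neither adaptivity nor access to lists of followers improves on it.

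Two cases are not settled here. First, when $k$ and $\delta$ are both fixed and $\kappa>0$, which includes directed graphs, Theorem~\ref{th:fixed} only places the leading constant between two explicit values. Second, we have assumed that the list is short compared with the budget. This is automatic for directed graphs with $\gamma<1$ and $k=o(N)$, but it may fail when entities far outnumber users.

It would also be useful to treat an API that limits the length of each answer. Our lower bounds remain valid there, while the upper bounds then need an assumption on the out-degrees.

\begin{thebibliography}{99}

\bibitem{ALOS} K.~Avrachenkov, N.~Litvak, L.~Ostroumova Prokhorenkova, and E.~Suyargulova. Quick detection of high-degree entities in large directed networks. In \emph{Proc. IEEE ICDM}, 2014. arXiv:1410.0571.

\bibitem{ALST} K.~Avrachenkov, N.~Litvak, M.~Sokol, and D.~Towsley. Quick detection of nodes with large degrees. arXiv:1202.3261, 2012.

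\bibitem{BGT} N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem{BBCT} C.~Borgs, M.~Brautbar, J.~Chayes, and S.-H. Teng. Multi-scale matrix sampling and sublinear-time PageRank computation. arXiv:1202.2771, 2012.

\bibitem{BK} M.~Brautbar and M.~Kearns. Local algorithms for finding interesting individuals in large networks. In \emph{Innovations in Computer Science}, pages 188--199, 2010.

\bibitem{dHF} L.~de Haan and A.~Ferreira. \emph{Extreme Value Theory: An Introduction}. Springer, 2006.

\bibitem{DP} A.~V. Doumas and V.~G. Papanicolaou. The coupon collector's problem revisited: generalizing the double Dixie cup problem of Newman and Shepp. arXiv:1412.3626, 2014.

\bibitem{EJPRS} T.~Eden, S.~Jain, A.~Pinar, D.~Ron, and C.~Seshadhri. Provable and practical approximations for the degree distribution using sublinear graph samples. arXiv:1710.08607, 2017.

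\bibitem{ER} P.~Erd\H{o}s and A.~R\'enyi. On a classical problem of probability theory. \emph{Magyar Tud. Akad. Mat. Kutat\'o Int. K\"ozl.}, 6:215--220, 1961.

\bibitem{Har} T.~E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.}, 56:13--20, 1960.

\bibitem{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{HSM} L.~H\"ubschle-Schneider, P.~Sanders, and I.~M\"uller. Communication efficient algorithms for top-$k$ selection problems. arXiv:1502.03942, 2015.

\bibitem{Oet} L.~Oettershagen. Top-$k$ on a budget: adaptive ranking with weak and strong oracles. arXiv:2601.20989, 2026.

\bibitem{SW} J.~Stokes and S.~Weber. Graph search via star sampling with and without replacement. arXiv:1910.00431, 2019.

\end{thebibliography}

\end{document}
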